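\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\qmin}{q_{\min}}

\begin{document}

\title{On the Complexity of Estimating R\'enyi Divergences:\\
Tight Bounds for Every Reference Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to factors depending only on the order $\alpha$, how many samples from an unknown distribution $p$ are needed to estimate its R\'enyi divergence to a known distribution $q$. The result covers every $q$ of full support, every finite positive order $\alpha\neq1$, every accuracy $\delta<1/4$ and every error probability $\epsilon\le 1/3$. For non-integer $\alpha>1$ and $q_1\le\dots\le q_k$, the answer is
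\[
\Theta\Bigg(\frac{\ln(1/\epsilon)}{\delta^{2}\,q_1^{1-1/\alpha}}
+\bigg(\frac1\delta\sum_{i=1}^k\frac{q_i^{1-\alpha}}{\ln^{\alpha}(e+i)}\bigg)^{1/\alpha}\Bigg).
\]
For integer orders the second term is absent, and a similar formula holds for $\alpha<1$.

Skorski (ISIT'17) characterized when this complexity is polynomial in $k$. The tight bounds obtained since then concern uniform $q$, that is, R\'enyi entropy. Our formula shows that for a general reference, the logarithmic saving known from entropy estimation is governed by the rank of each symbol rather than by the alphabet size. It is attained by an explicit estimator that corrects each symbol to a degree depending on its rank.
\end{abstract}

\section{Introduction}

\subsection{R\'enyi Divergences to a Known Reference}

An anomaly detector often holds a model $q$ of normal behavior and measures how far the distribution $p$ of incoming data has moved from it. The R\'enyi divergence $D_\alpha(p\|q)$ has been used for this purpose in network monitoring \cite{XLZ11}. Since $q$ is fixed before any data arrive, the designer needs to know how many samples this particular $q$ requires.

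Skorski \cite{Sko17} posed this question for an alphabet of size $k$. His main upper bound is a sufficient condition on the sample size of an estimator based on falling powers, and it applies to integer orders $\alpha\ge2$. It gives $O(k^{1-1/\alpha})$ samples for nearly uniform $q$, and $k^{O(1)}$ samples when the smallest mass $\qmin$ is $k^{-O(1)}$. His lower bounds are $\Omega(\sqrt k)$ in general and $k^{\omega(1)}$ for references with a negligible mass.

Much more is known for uniform $q$, where the task is to estimate R\'enyi entropy. Following Acharya, Orlitsky, Suresh and Tyagi \cite{AOST17} and Obremski and Skorski \cite{OS17}, three recent papers give tight bounds. Wang \cite{Wan26} shows that for fixed non-integer $\alpha$, accuracy $\delta$ and constant error probability, the complexity is
\begin{equation}\label{eq:wang}
\Theta\bigg(\frac{k^{|1-1/\alpha|}}{\delta^2}+\frac{k^{\max(1,1/\alpha)}}{\delta^{1/\alpha}\ln k}\bigg).
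\end{equation}
Adibi and Krysta \cite{AK26} treat fixed accuracy uniformly in $\alpha>1$. Sk\'orski \cite{Sko26} treats integer orders jointly in all parameters.

In this paper we fix the order and solve the problem for an arbitrary reference.

\subsection{Our Contribution and Related Works}

\paragraph{Matching bounds for every reference}
Let $n^*=n^*_\alpha(q,\delta,\epsilon)$ be the number of samples needed to estimate $D_\alpha(p\|q)$ within $\delta$, with error probability at most $\epsilon$, for all $p$ (Definition~\ref{def:complexity}).

\begin{theorem}[Sample complexity]\label{thm:main}
Fix $\alpha\in(0,\infty)\setminus\{1\}$. Let $q$ have full support on $k\ge2$ symbols, and let $0<\delta<1/4$ and $0<\epsilon\le1/3$. Put
\[
R=\qmin^{-|1-1/\alpha|},\qquad t=\ln(1/\epsilon).
\]
The following hold with constants depending only on $\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha$ is an integer, then $n^*=\Theta(Rt/\delta^2)$.
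\item[(ii)] If $\alpha>1$ is not an integer and $q_1\le\dots\le q_k$, then
\[
n^*=\Theta\Bigg(\frac{Rt}{\delta^2}
+\bigg(\frac1\delta\sum_{i=1}^k\frac{q_i^{1-\alpha}}{\ln^\alpha(e+i)}\bigg)^{1/\alpha}\Bigg).
\]
\item[(iii)] If $\alpha<1$ and $q_1\ge\dots\ge q_k$, then
\[
n^*=\Theta\Bigg(\frac{Rt}{\delta^{\max(2,1/\alpha)}}
+R\,\bigg(\frac1\delta\sum_{i=1}^k\frac{q_i^{1-\alpha}}{\ln^\alpha(e+i/t)}\bigg)^{1/\alpha}\Bigg).
\]
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) are the main contribution. Part (i) completes the analysis of \cite{Sko17}: its upper bound comes from maximizing the variance bound of that paper over $p$, and $R$ already appears there as a lower bound for one family of references.

For uniform $q$ and $\epsilon=1/3$, Theorem~\ref{thm:main} recovers \eqref{eq:wang}. For small $\epsilon$ it improves on repeating an estimator and taking the median, which multiplies both terms by $t$.

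\paragraph{An optimal estimator for non-integer orders}
Write $N^{\underline\alpha}=\Gamma(N+1)/\Gamma(N+1-\alpha)$ for the falling power. For non-integer $\alpha$ and integers $L\ge1$, $N\ge0$, define
\begin{equation}\label{eq:g}
g_L(N)=N^{\underline\alpha}+(-2)^N\sum_{j=0}^{L-1}a_j\binom jN,
\qquad
a_j=\frac1{\Gamma(-\alpha)}\int_1^\infty\frac{2(s-1)^j}{(s+1)^{j+1}}\,\frac{ds}{s^{\alpha+1}}.
\end{equation}
Thus $g_L$ changes the falling power only at counts below $L$. Algorithm~\ref{alg:est} applies it with a different $L$ for each symbol. It needs neither a pilot sample nor the computation of a best approximating polynomial.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{non-integer order $\alpha>0$, reference $q$, $t=\ln(1/\epsilon)$, and $2n$ samples from $p$}
\KwOut{an estimate of $D_\alpha(p\|q)$}
number the symbols so that $q_1^{1-\alpha}\ge\dots\ge q_k^{1-\alpha}$\;
draw $N_0\sim\Poi(n)$; if $N_0>2n$, return $0$\;
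\For{$i=1,\dots,k$}{
$N_i\gets$ number of occurrences of symbol $i$ among the first $N_0$ samples\;
$L_i\gets\lceil\frac15\ln(e+i/t)\rceil$\;
}
$M\gets n^{-\alpha}\sum_iq_i^{1-\alpha}g_{L_i}(N_i)$\;
\Return{$\frac1{\alpha-1}\log M$ if $M>0$, and $0$ otherwise}
\caption{Rank-corrected estimation of R\'enyi divergence}\label{alg:est}
\end{algorithm}

\paragraph{The role of rare symbols}
Consider orders above one. At integer orders, only the rarest symbol matters. At non-integer orders, the number of rare symbols matters too: if there are $r$ of them, the cost at constant accuracy and confidence grows by a factor $r^{1/\alpha}/\ln(e+r)$, however large the alphabet is. For a geometric reference, the gap between integer and non-integer orders found in \cite{AOST17} disappears. See Table~\ref{tab:examples} and Corollary~\ref{cor:rare}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
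\begin{tabular}{|l|l|l|}
\hline
Reference $q$ & Integer $\alpha\ge2$ & Non-integer $\alpha>1$\\
\hline
uniform (known \cite{AOST17,Wan26,AK26}) & $k^{1-1/\alpha}$ & $k/\ln k$\\
\hline
Zipf: masses $\propto j^{-s}$, fixed $s>1$ & $k^{s(1-1/\alpha)}$ & $k^{s(1-1/\alpha)+1/\alpha}/\ln k$\\
\hline
geometric: masses $\propto 2^{-j}$ & $2^{k(1-1/\alpha)}$ & $2^{k(1-1/\alpha)}$\\
\hline
$r<k$ masses equal to $\qmin\le k^{-\alpha/(\alpha-1)}$, uniform elsewhere & $\qmin^{1/\alpha-1}$ & $\qmin^{1/\alpha-1}\,r^{1/\alpha}/\ln(e+r)$\\
\hline
\end{tabular}
\vspace{4pt}
\caption{Sample complexity, up to constant factors, for constant $\delta$ and $\epsilon$.}
\label{tab:examples}
\end{table}

\paragraph{Other related work}
A rational reference can be made uniform by splitting its symbols, as in identity testing \cite{Gol16}. The new alphabet has at least $1/\qmin$ symbols, so this reduction to \eqref{eq:wang} can be far from optimal. For the geometric reference and non-integer $\alpha>1$, it asks for order $2^k/k$ samples at best, whereas order $2^{k(1-1/\alpha)}$ suffices.

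Bounds that depend on the individual reference are known for identity testing \cite{VV17} and for estimating the $L_1$ distance \cite{JHW18}. Han, Jiao and Weissman \cite{HJW16} study worst-case divergence estimation when both distributions are unknown.

\subsection{Our Techniques}

We build on polynomial approximation and moment matching, as developed in \cite{JVHW15,WY16}. For entropy, all symbols receive a polynomial of the same degree. Here the weights $q_i^{1-\alpha}$ can be very unequal. A correction of degree $L$ divides the bias of a symbol by $L^\alpha$, but may multiply its noise by $e^{O(L)}$. This noise averages out only over symbols of comparable or larger weight, which suggests degree about $\ln(e+i/t)$ for the symbol of rank $i$. Both of our bounds use this choice.

For the upper bound we start from the real falling power, used for entropy in \cite{Gra88,AK26}. We expand its bias in Laguerre functions and cancel the first $L$ terms. The remaining bias is $O(L^{-\alpha})$ for all Poisson means at once. To obtain high confidence, we bound the $t$ largest weights separately from the others, as Montgomery-Smith does for Rademacher sums \cite{MS90}.

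For the lower bound we use the one-dimensional moment-matching pair of Wang \cite{Wan26}, with a separate degree and scale for each symbol. The two resulting experiments can be coupled to agree with probability at least $\epsilon^{1/10}$. Their divergences are separated except with probability $O(\epsilon^4)$. This gives the dependence on $q$ and on $\epsilon$ together.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem and proves some inequalities for the weights. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds and derive their consequences, including Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes. The two main proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The alphabet is $\{1,\dots,k\}$. We write $\log$ for the logarithm to base $2$, $\ln$ for the natural logarithm, and $d_{TV}$ for total variation distance. Constants in $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Omega$ depend only on $\alpha$, unless stated otherwise. The parameters always satisfy the assumptions of Theorem~\ref{thm:main}. In particular, $t\ge\ln3>1$.

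\begin{definition}[R\'enyi divergence]
For $\alpha>0$ with $\alpha\ne1$,
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_ip_i^\alpha q_i^{1-\alpha}.
\]
\end{definition}

\begin{definition}[Sample complexity, following \cite{Sko17}]\label{def:complexity}
A possibly randomized estimator $\widehat D$, which knows $q$ and receives independent samples from $p$, is \emph{$(\delta,\epsilon)$-accurate at $p$} if
$\Pr[|\widehat D-D_\alpha(p\|q)|>\delta]\le\epsilon$.
We let $n^*_\alpha(q,\delta,\epsilon)$ be the least sample size at which some estimator is $(\delta,\epsilon)$-accurate at every $p$.
\end{definition}

We allow $p$ to have zero masses. Requiring full support would not change $n^*$, because both the divergence and the law of the sample are continuous in $p$. Some upper limit on $\delta$ is needed in Theorem~\ref{thm:main}: for the uniform reference on two symbols, accuracy $1/2$ requires no samples.

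The next definition lets us treat $\alpha>1$ and $\alpha<1$ together.

\begin{definition}[Weighted power sum]
Let $w_i=q_i^{1-\alpha}$ if $\alpha>1$, and $w_i=(q_i/\qmin)^{1-\alpha}=R^\alpha q_i^{1-\alpha}$ if $\alpha<1$. Number the symbols so that $w_1\ge\dots\ge w_k$, and note that $w_k\ge1$. For $x\in[0,\infty)^k$ put
\[
F(x)=\sum_iw_ix_i^\alpha .
\]
\end{definition}

We also use the notation
\[
\beta=|\alpha-1|,\qquad \gamma=\max(2,1/\alpha),\qquad
\ell_i=\ln(e+i/t),\qquad B_i=e^{\ell_i/4},\qquad
\Lambda=\sum_iw_i\ell_i^{-\alpha}.
\]
Observe that $\ell_i>1$ and $\ell_i^\alpha\lesssim B_i$.

The divergence equals $\frac1{\alpha-1}\log F(p)$ plus a constant that does not depend on $p$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, a relative error of at most $\min(1,\beta)\delta/2$ in $F(p)$ gives an additive error of at most $\delta$ in the divergence.

\begin{lemma}[Inequalities for the weights]\label{lem:weights}
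Let $x\in[0,\infty)^k$.
\begin{enumerate}
\item[(a)] $\|x\|_1^\alpha\le F(x)\le R^\alpha\|x\|_1^\alpha$.
\item[(b)] If $\alpha>1/2$ and $1\le j\le\max(1,\alpha)$, then $\sum_iw_i^2x_i^{2\alpha-j}\le R^jF(x)^{2-j/\alpha}$.
\item[(c)] For every $K\ge1$,
\[
\sum_{i\le Kt}w_i\le(KRt)^\alpha,\qquad
\sum_{i>Kt}w_i^2B_i^2\lesssim\frac{\Lambda^2}{K^{1/4}\,t}.
\]
\item[(d)] $R\ge k^{\beta/\alpha}$ and $\Lambda^{1/\alpha}\ge k^{\max(1,1/\alpha)}/\ell_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha>1$. Jensen's inequality applied to $F(x)=\sum_iq_i(x_i/q_i)^\alpha$ gives the lower bound, and $w_i\le R^\alpha$ gives the upper bound. Let $\alpha<1$. Then $w_i\ge1$ and subadditivity of $u\mapsto u^\alpha$ give the lower bound. H\"older's inequality $\sum_iq_i^{1-\alpha}x_i^\alpha\le\|x\|_1^\alpha$ gives the upper bound.

(b) With $y_i=w_ix_i^\alpha$, the left side is $\sum_iw_i^{j/\alpha}y_i^{2-j/\alpha}$. For $\alpha>1$, use $w_i^{j/\alpha}\le R^j$ and $2-j/\alpha\ge1$. For $1/2<\alpha<1$ we have $j=1$, and the sum is $R\sum_iq_i^{1/\alpha-1}y_i^{2-1/\alpha}$. The two exponents are positive and add up to one, so H\"older's inequality applies.

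(c) The first bound is (a) for the indicator vector of $\{i\le Kt\}$. The terms of $\Lambda$ are nonincreasing, so $w_i\le\Lambda\ell_i^\alpha/i$. For $i>t$ this gives $w_i^2B_i^2\lesssim\Lambda^2i^{-2}(i/t)^{3/4}$. Now use $\sum_{i>Kt}i^{-5/4}\le5(Kt)^{-1/4}$.

(d) The first bound follows from $\qmin\le1/k$. For the second, $\Lambda\ge\ell_k^{-\alpha}\sum_iw_i$. The last sum is at least $k$, and by (a) it is also at least $k^\alpha$.
\end{proof}

We use Hoeffding's inequality in the following form \cite[Theorem~2.6.2 and Lemma~2.6.8]{Ver18}. If $X_i$ are independent and $\Pr[|X_i|>u]\le2e^{-u^2/\kappa_i^2}$ for all $u\ge0$, then, with an absolute constant $c>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\Big|\sum_i(X_i-\E X_i)\Big|>u\Big]\le2\exp\Big(-cu^2\Big/\sum_i\kappa_i^2\Big).
\end{equation}
For a bounded variable one may take $\kappa_i=2\sup|X_i|$.

\section{Upper Bounds on the Sample Complexity}\label{sec:upper}

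The next theorem is the counterpart of \cite[Theorem~1]{Sko17} for non-integer orders. It gives a sufficient sample size for each pair $p,q$. Put $V(p)=\sum_iw_i^2p_i^{2\alpha-1}$ if $\alpha>1/2$, and $V(p)=0$ otherwise.

\begin{theorem}[Non-integer orders]\label{thm:upper}
For every non-integer $\alpha>0$ there is $c_\alpha>0$ with the following property. If
\begin{equation}\label{eq:condition}
\sqrt{\frac{t\,V(p)}{n}}+\frac{(Rt)^\alpha+\Lambda}{n^\alpha}\le c_\alpha\,\delta\,F(p),
\end{equation}
then Algorithm~\ref{alg:est}, run on $2n$ samples, is $(\delta,\epsilon)$-accurate at $p$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Taking the worst case over $p$ gives the following.

\begin{corollary}[Worst-case upper bounds]\label{cor:upper}
For non-integer $\alpha$ we have $n^*\lesssim Rt\delta^{-\gamma}+(\Lambda/\delta)^{1/\alpha}$. For integer $\alpha$ we have $n^*\lesssim Rt\delta^{-2}$.
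\end{corollary}

\begin{proof}
Put $n'=nF(p)^{1/\alpha}$, so that $n'\ge n$ by Lemma~\ref{lem:weights}(a). By Lemma~\ref{lem:weights}(b), the left side of \eqref{eq:condition} divided by $F(p)$ is at most
\[
\sqrt{Rt/n'}+(Rt/n')^\alpha+\Lambda/(n')^\alpha .
\]
This is at most $c_\alpha\delta$ once $n'$ exceeds a large constant times $Rt\delta^{-\gamma}+(\Lambda/\delta)^{1/\alpha}$.

For integer $\alpha$, replace $g_{L_i}(N_i)$ by $N_i^{\underline\alpha}$ in Algorithm~\ref{alg:est}. This is the estimator of \cite{Sko17}. Suppose first that the supply of samples is unlimited, so that the counts $N_i\sim\Poi(np_i)$ are independent. For $N\sim\Poi(\lambda)$,
\[
\E N^{\underline\alpha}=\lambda^\alpha,\qquad
\operatorname{Var}N^{\underline\alpha}=\sum_{j=1}^\alpha\binom\alpha j^2j!\,\lambda^{2\alpha-j}.
\]
The estimate of the power sum is therefore unbiased, and by Lemma~\ref{lem:weights}(b) its relative variance is $O(\sum_{j=1}^\alpha(R/n')^j)$. The limit of $2n$ samples matters with probability at most $e^{-n/3}$. By Chebyshev's inequality, a suitable $n=O(R/\delta^2)$ gives total error probability at most $1/4$. The median of $O(t)$ independent runs has error probability at most $\epsilon$.
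\end{proof}

The proof also shows that at a given $p$, the sufficient sample size can be divided by $F(p)^{1/\alpha}$. For $\alpha>1$ this factor is $2^{(1-1/\alpha)D_\alpha(p\|q)}$, so the guarantee improves for large anomalies.

\section{Sample Complexity Lower Bounds}\label{sec:lower}

Each term of Corollary~\ref{cor:upper} is necessary for every reference, whatever estimator is used. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bounds for every reference]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every order $\alpha$, we have $n^*\gtrsim Rt\delta^{-\gamma}$.
\item[(b)] For non-integer $\alpha$, we also have $n^*\gtrsim(\Lambda/\delta)^{1/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} give (i). For non-integer $\alpha$ they give
\begin{equation}\label{eq:unified}
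n^*\asymp Rt\delta^{-\gamma}+(\Lambda/\delta)^{1/\alpha}.
\end{equation}
For $\alpha<1$ this is (iii).

For $\alpha>1$, let $\Lambda_0=\sum_iw_i\ln^{-\alpha}(e+i)$. Since $t>1$, we have $\Lambda_0\le\Lambda$. The indices $i\le t^\alpha$ contribute at most $t^\alpha w_1=(Rt)^\alpha$ to $\Lambda$. For the other indices,
\[
e+i/t\ge e+i^{1-1/\alpha}\ge(e+i)^{1-1/\alpha}.
\]
Hence $\Lambda\lesssim\Lambda_0+(Rt)^\alpha$. As $Rt\delta^{-1/\alpha}\le Rt\delta^{-2}$, we may replace $\Lambda$ by $\Lambda_0$ in \eqref{eq:unified}. This is (ii).
\end{proof}

Both corollaries below use the estimate
\begin{equation}\label{eq:logsum}
\sum_{i\le r}\ln^{-\alpha}(e+i/u)\asymp r\ln^{-\alpha}(e+r/u)
\qquad(u>0,\ r=1,2,\dots).
\end{equation}
The lower bound is immediate. The upper bound follows from $\ln(e+r/u)\le(1+\ln(r/i))\ln(e+i/u)$ and $\sum_{i\le r}(1+\ln(r/i))^\alpha\le r\int_0^1(1-\ln x)^\alpha dx$.

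\begin{corollary}[The uniform reference is the easiest]\label{cor:uniform}
Up to a constant factor, the uniform distribution minimizes $n^*$ among all references on $k$ symbols. For non-integer $\alpha$, its complexity is
\[
\Theta\bigg(\frac{k^{|1-1/\alpha|}\,t}{\delta^\gamma}
+\frac{k^{\max(1,1/\alpha)}}{\delta^{1/\alpha}\ln(e+k/t)}\bigg).
\]
\end{corollary}

\begin{proof}
For uniform $q$, the first inequality of Lemma~\ref{lem:weights}(d) is an equality. By \eqref{eq:logsum}, the second is tight up to a constant. Apply Theorem~\ref{thm:main}(i) and \eqref{eq:unified}.
\end{proof}

\begin{corollary}[References with $r$ rare symbols]\label{cor:rare}
Let $\alpha>1$ be a non-integer and let $q_1\le\dots\le q_k$. Suppose that $q_r\le C_0q_1$ and $\sum_iq_i^{1-\alpha}\le C_0\,r\,q_1^{1-\alpha}$. Then, with constants depending on $\alpha$ and $C_0$,
\[
n^*=\Theta\bigg(\frac{Rt}{\delta^2}+\frac{R\,r^{1/\alpha}}{\delta^{1/\alpha}\ln(e+r)}\bigg).
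\]
\end{corollary}

\begin{proof}
By \eqref{eq:logsum}, the first $r$ terms of the sum in Theorem~\ref{thm:main}(ii) add up to $\Theta(R^\alpha r\ln^{-\alpha}(e+r))$. The other terms add up to at most $C_0R^\alpha r\ln^{-\alpha}(e+r)$.
\end{proof}

The four rows of Table~\ref{tab:examples} correspond to $k$, $\lceil k/2\rceil$, $1$ and $r$ rare symbols, respectively.

\section{Conclusion}\label{sec:conclusion}

For each fixed finite positive order other than one, we have found the sample complexity of estimating R\'enyi divergence as a function of the reference, the accuracy and the confidence. At integer orders it depends on $q$ only through $\qmin$. At other orders it also depends on a sum over all masses, each discounted by a power of the logarithm of its rank.

Our constants depend on $\alpha$. We therefore do not describe the transitions as $\alpha$ approaches an integer or grows with $k$, which \cite{AK26,Sko26} study for the uniform reference. Nor do we treat accuracies $\delta\ge1/4$.

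\begin{thebibliography}{JVHW15}

\bibitem[AK26]{AK26} A.~Adibi and P.~Krysta, ``Optimal R\'enyi and logarithmic additive functional entropy estimation,'' arXiv:2610.28999, 2026.

\bibitem[AOST17]{AOST17} J.~Acharya, A.~Orlitsky, A.~T. Suresh and H.~Tyagi, ``Estimating R\'enyi entropy of discrete distributions,'' \emph{IEEE Trans. Inf. Theory} 63(1), 2017. Preliminary version in SODA 2015.

\bibitem[DLMF]{DLMF} \emph{NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov}.

\bibitem[Gol16]{Gol16} O.~Goldreich, ``The uniform distribution is complete with respect to testing identity to a fixed distribution,'' \emph{Electronic Colloquium on Computational Complexity}, 2016.

\bibitem[Gra88]{Gra88} P.~Grassberger, ``Finite sample corrections to entropy and dimension estimates,'' \emph{Phys. Lett. A} 128, 1988.

\bibitem[HJW16]{HJW16} Y.~Han, J.~Jiao and T.~Weissman, ``Minimax rate-optimal estimation of divergences between discrete distributions,'' arXiv:1605.09124, 2016.

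\bibitem[JHW18]{JHW18} J.~Jiao, Y.~Han and T.~Weissman, ``Minimax estimation of the $L_1$ distance,'' \emph{IEEE Trans. Inf. Theory} 64(10), 2018.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory} 61(5), 2015.

\bibitem[MS90]{MS90} S.~J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.} 109, 1990.

\bibitem[OS17]{OS17} M.~Obremski and M.~Skorski, ``Renyi entropy estimation revisited,'' \emph{APPROX/RANDOM}, 2017.

\bibitem[Sko17]{Sko17} M.~Skorski, ``On the complexity of estimating R\'enyi divergences,'' \emph{IEEE ISIT}, 2017. arXiv:1702.01666.

\bibitem[Sko26]{Sko26} M.~Sk\'orski, ``Birthday estimators are uniformly optimal for R\'enyi entropy,'' arXiv:2610.28581, 2026.

\bibitem[Sze75]{Sze75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

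\bibitem[Ver18]{Ver18} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem[VV17]{VV17} G.~Valiant and P.~Valiant, ``An automatic inequality prover and instance optimal identity testing,'' \emph{SIAM J. Comput.} 46(1), 2017.

\bibitem[Wan26]{Wan26} Q.~Wang, ``Settling the sample complexity of R\'enyi entropy estimation,'' arXiv:2610.10389, 2026.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory} 62(6), 2016.

\bibitem[XLZ11]{XLZ11} Y.~Xiang, K.~Li and W.~Zhou, ``Low-rate DDoS attacks detection and traceback by using new information metrics,'' \emph{IEEE Trans. Inf. Forensics Security} 6(2), 2011.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the bias for a single symbol.

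\begin{lemma}[Uniform bias bound]\label{lem:bias}
Let $\alpha>0$ be a non-integer, $L\ge1$ an integer, $\lambda\ge0$ and $N\sim\Poi(\lambda)$. Then
\[
|\E g_L(N)-\lambda^\alpha|\le\frac{\Gamma(\alpha)}{|\Gamma(-\alpha)|}(2L)^{-\alpha},
\qquad
|g_L(N)-N^{\underline\alpha}|\le\frac{3^L}{\alpha|\Gamma(-\alpha)|}.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$ and $a\notin\{0,-1,-2,\dots\}$, the incomplete gamma function has the expansion \cite[(8.7.3)]{DLMF}
\[
\int_\lambda^\infty e^{-u}u^{a-1}du
=\Gamma(a)\bigg(1-\lambda^ae^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{\Gamma(a+j+1)}\bigg).
\]
Take $a=-\alpha$, substitute $u=s\lambda$ and multiply by $\lambda^\alpha/\Gamma(-\alpha)$. This gives
\begin{equation}\label{eq:gammabias}
\lambda^\alpha-\E N^{\underline\alpha}
=\frac1{\Gamma(-\alpha)}\int_1^\infty e^{-s\lambda}s^{-\alpha-1}ds.
\end{equation}
By continuity, \eqref{eq:gammabias} also holds at $\lambda=0$.

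Let $\mathcal L_j(x)=\sum_{r=0}^j\binom jr(-x)^r/r!$ be the Laguerre polynomials. For $x\ge0$ and $|z|<1$ they satisfy \cite[(5.1.9) and (7.21.3)]{Sze75}
\[
\sum_{j\ge0}z^j\mathcal L_j(x)=\frac{e^{-xz/(1-z)}}{1-z},
\qquad |\mathcal L_j(x)|\le e^{x/2}.
\]
Put $\phi_j=e^{-\lambda}\mathcal L_j(2\lambda)$. Then $|\phi_j|\le1$, and the definition of $\mathcal L_j$ shows that $\phi_j=\E[(-2)^N\binom jN]$. For $s\ge1$ put $z=(s-1)/(s+1)$. The generating function and \eqref{eq:g} become
\[
e^{-s\lambda}=\sum_{j\ge0}(1-z)z^j\phi_j,
\qquad
a_j=\frac1{\Gamma(-\alpha)}\int_1^\infty(1-z)z^js^{-\alpha-1}ds.
\]
In particular $\sum_j|a_j|=1/(\alpha|\Gamma(-\alpha)|)$. Since $2^N\binom jN\le3^j$, the second claim follows.

Integrating the series term by term in \eqref{eq:gammabias} gives $\lambda^\alpha-\E g_L(N)=\sum_{j\ge L}a_j\phi_j$. Finally, $z\le e^{-2/s}$, so
\[
|\Gamma(-\alpha)|\sum_{j\ge L}|a_j|
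=\int_1^\infty z^Ls^{-\alpha-1}ds
\le\int_0^\infty e^{-2L/s}s^{-\alpha-1}ds
=\Gamma(\alpha)(2L)^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $F(p)\le R^\alpha$, condition \eqref{eq:condition} with small $c_\alpha$ implies $n\ge6t$. Hence $\Pr[N_0>2n]\le e^{-n/3}\le\epsilon/2$. Outside this event, the algorithm agrees with the version that has an unlimited supply of samples and never aborts. In that version the counts $N_i\sim\Poi(\lambda_i)$, with $\lambda_i=np_i$, are independent.

Put $E_i=g_{L_i}(N_i)-\lambda_i^\alpha$ and $Z=\sum_iw_iE_i$. The relative error of the estimate $M$ is $|Z|/(n^\alpha F(p))$. It therefore suffices to prove that, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:goal}
|Z|\lesssim\sqrt{t\,n^{2\alpha-1}V(p)}+(Rt)^\alpha+\Lambda.
\end{equation}
Lemma~\ref{lem:bias} and $L_i\ge\ell_i/5$ give $|\E Z|\lesssim\Lambda$. It remains to bound $Z-\E Z$.

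\emph{Step 1: a pointwise bound on $E_i$.}
Let $\xi_i=|\sqrt{N_i}-\sqrt{\lambda_i}|$. The Chernoff exponent for either tail of $\Poi(\lambda)$ at $x$ is $x\ln(x/\lambda)-x+\lambda$. It is at least $(\sqrt x-\sqrt\lambda)^2$, because $\ln(x/\lambda)\ge2(1-\sqrt{\lambda/x})$. Thus
\begin{equation}\label{eq:xi}
\Pr[\xi_i>u]\le2e^{-u^2}\qquad(u\ge0).
\end{equation}
Let $\sigma_i=\lambda_i^{\alpha-1/2}$ if $\alpha>1/2$, and $\sigma_i=0$ otherwise. Then
\[
|N_i^\alpha-\lambda_i^\alpha|\lesssim\sigma_i\xi_i+\xi_i^{2\alpha}.
\]
For $\alpha\le1/2$ this follows from subadditivity of $u\mapsto u^{2\alpha}$. For $\alpha>1/2$, the mean value theorem bounds the left side by $2\alpha\xi_i(\sqrt{\lambda_i}+\xi_i)^{2\alpha-1}$.

Stirling's formula gives $|N_i^{\underline\alpha}-N_i^\alpha|\lesssim(1+N_i)^{\alpha-1}$. For $\alpha<1$ the last quantity is at most $1$. For $\alpha>1$ it is at most
\[
(1+N_i)^{\alpha-1/2}\lesssim1+\sigma_i+\xi_i^{2\alpha}.
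\]
By Lemma~\ref{lem:bias}, $|g_{L_i}(N_i)-N_i^{\underline\alpha}|\lesssim3^{L_i}\le3B_i$, where we used $(\ln3)/5<1/4$.

Put $Y_i=\max(\xi_i^2-2\ell_i,0)$. Then $\xi_i^{2\alpha}\lesssim\ell_i^\alpha+Y_i^\alpha\lesssim B_i+Y_i^\alpha$. Combining these estimates, we can write
\[
E_i=\tau_i\big(\sigma_i(1+\xi_i)+B_i+Y_i^\alpha\big),
\]
where $\tau_i$ is a function of $N_i$ and $|\tau_i|\lesssim1$. Accordingly $Z=Z_1+Z_2+Z_3$, with
\[
Z_1=\sum_iw_i\tau_i\sigma_i(1+\xi_i),\qquad
Z_2=\sum_iw_i\tau_iB_i,\qquad
Z_3=\sum_iw_i\tau_iY_i^\alpha .
\]
Each of these sums has independent terms. We bound each $|Z_j-\E Z_j|$ outside an event of probability $\epsilon/6$, using $\ln(12/\epsilon)\lesssim t$.

\emph{Step 2: the sum $Z_1$.}
By \eqref{eq:xi}, inequality \eqref{eq:hoeffding} applies with $\kappa_i\lesssim w_i\sigma_i$. With the required probability,
\[
|Z_1-\E Z_1|\lesssim\Big(t\sum_iw_i^2\sigma_i^2\Big)^{1/2}=\sqrt{t\,n^{2\alpha-1}V(p)}.
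\]

\emph{Step 3: the sum $Z_2$.}
We use Lemma~\ref{lem:weights}(c) with $K=1$. For $i\le t$ we have $B_i\le2$, so these indices always contribute $O((Rt)^\alpha)$ to $|Z_2-\E Z_2|$. By \eqref{eq:hoeffding}, with the required probability the other indices contribute at most a constant times
\[
\Big(t\sum_{i>t}w_i^2B_i^2\Big)^{1/2}\lesssim\Lambda .
\]

\emph{Step 4: the sum $Z_3$.}
Let $S=\sum_iY_i$. Lemma~\ref{lem:weights}(a) gives $|Z_3|\lesssim F(Y_1,\dots,Y_k)\le R^\alpha S^\alpha$. By \eqref{eq:xi}, $\Pr[Y_i>y]\le2e^{-2\ell_i-y}$ for $y\ge0$. Integrating this tail gives $\E e^{Y_i/2}\le1+2e^{-2\ell_i}$. Moreover,
\[
\sum_ie^{-2\ell_i}\le\int_0^\infty\frac{dx}{(e+x/t)^2}=\frac te .
\]
Hence $\E e^{S/2}\le e^t$, and so $\Pr[S>2t+2y]\le e^{-y}$ for all $y\ge0$. Since $t>1$, it follows that $\E S^\alpha\lesssim t^\alpha$, and that $S\lesssim t$ with probability at least $1-\epsilon/6$. On this event $|Z_3-\E Z_3|\lesssim(Rt)^\alpha$.

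A union bound over Steps 2--4, together with the bound on $\E Z$, proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use Le Cam's two-point method. Suppose that the divergences of $p$ and $p'$ to $q$ differ by more than $2\delta$, and let $\rho=\sum_i\sqrt{p_ip_i'}$. An accurate estimator with $n$ samples distinguishes $p$ from $p'$, so
\[
1-2\epsilon\le d_{TV}\big(p^{\otimes n},(p')^{\otimes n}\big)\le\sqrt{1-\rho^{2n}}.
\]
Hence $\rho^{2n}\le4\epsilon(1-\epsilon)$. As $\epsilon\le1/3$, this implies
\begin{equation}\label{eq:lecam}
n^*\ln(1/\rho)\gtrsim t.
\end{equation}

Let $i_0$ be a symbol of mass $\qmin$. Let $H=\{i_0\}$ if $\alpha>1$, and let $H$ be the complement of $\{i_0\}$ if $\alpha<1$. For $\theta\in[0,\pi/2]$ define
\[
p_\theta=\sin^2\theta\cdot q(\cdot\mid H)+\cos^2\theta\cdot q(\cdot\mid H^c).
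\]
The pair $p_\theta,p_{\theta'}$ has $\rho=\cos(\theta-\theta')$.

If $\alpha>1$, the set $H$ contributes $(R\sin^2\theta)^\alpha$ to $F(p_\theta)$. If $\alpha<1$, it contributes $q(H)^{1-\alpha}(R\sin^2\theta)^\alpha$, and $q(H)\ge1/2$. In both cases its contribution is at least $\frac12(R\sin^2\theta)^\alpha$.

The family contains $q$ and the point mass at $i_0$. At these two distributions $F$ takes the values $1$ and $R^\alpha\ge2^\beta$, in some order. By continuity there are angles $\theta_0,\theta_1$ at which $F$ equals $1$ and $2^\beta$. The corresponding divergences differ by exactly $1$. By the previous paragraph, both angles are $O(R^{-1/2})$.

Divide the interval between $\theta_0$ and $\theta_1$ into $J=\lceil1/(2\delta)\rceil-1$ equal parts. Since $\delta<1/4$, we have $J\ge2$ and $1/(4\delta)\le J<1/(2\delta)$. Across some part, the divergence changes by at least $1/J>2\delta$. The length $\varphi$ of that part satisfies $\varphi\le\pi/4$ and $\varphi\lesssim\delta R^{-1/2}$. For its endpoints,
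\[
\ln(1/\rho)=-\ln\cos\varphi\le\varphi^2\lesssim\delta^2/R.
\]
By \eqref{eq:lecam}, $n^*\gtrsim Rt/\delta^2$. This proves (a) unless $\alpha<1/2$ and $\delta\le1/32$.

In the remaining case, compare the angle $0$, where $F=1$, with the angle $\theta$ given by $\sin^2\theta=y:=(8\delta)^{1/\alpha}/R$. Here $y\le(8\delta)^2\le2\delta$, so
\[
F(p_\theta)\ge(1-y)^\alpha+4\delta\ge1+2\delta\ge2^{2\delta}.
\]
The two divergences differ by at least $2\delta/(1-\alpha)>2\delta$. Also $\ln(1/\rho)=-\frac12\ln(1-y)\le y$. Now \eqref{eq:lecam} gives $n^*\gtrsim Rt\delta^{-1/\alpha}$.
\end{proof}

Part (b) needs a pair of priors for a single symbol. The next lemma is a rescaled form of Wang's construction \cite[Lemma~3.1]{Wan26}, combined with a Poisson mixture bound as in \cite[Lemma~3]{WY16}. We include a proof for completeness. Here $\Poi(U)$ denotes the law of a Poisson variable with random mean $U$.

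\begin{lemma}[Moment matching]\label{lem:priors}
Let $\alpha>0$ be a non-integer and let $0<\eta<1$. There is $c_1=c_1(\alpha,\eta)>0$ such that, for every integer $L\ge2$, there are random variables $U^0,U^1\in[0,L]$ with
\[
\E U^0=\E U^1,\qquad \E(U^1)^\alpha\ge c_1L^{-\alpha},\qquad
\E(U^0)^\alpha\le\eta\,\E(U^1)^\alpha,
\]
and $d_{TV}(\Poi(U^0),\Poi(U^1))\le e^{-2L}$.
\end{lemma}

\begin{proof}
Let $m=\lceil\alpha\rceil+1$ and $0<\zeta\le1/2$. Take the nodes $x_j=\zeta^{m+1-j}$ for $1\le j\le m$, and $x_{m+r}=r^2$ for $1\le r\le L$. Let $\nu$ be the signed measure with mass $-1$ at $0$ and mass
\[
\nu_j=\prod_{l\ne j}(1-x_j/x_l)^{-1}
\]
at $x_j$. By Lagrange interpolation, $\nu$ annihilates all polynomials of degree less than $m+L$.

Let $j\le m$. The factors with $l>j$ have product $\asymp1$, because the ratios $x_j/x_l$ are at most $1/2$ and have sum at most $m+1$. A factor with $l<j$ has absolute value $\asymp\zeta^{j-l}$. Hence $|\nu_j|\asymp\zeta^{j(j-1)/2}$.

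Let $j=m+r$. The factors with $l>m$ have a product of absolute value $2(L!)^2/((L-r)!\,(L+r)!)\le2$. A factor with $l\le m$ has absolute value at most $2x_l/r^2$. Hence $|\nu_{m+r}|\lesssim\zeta^{m(m+1)/2}r^{-2m}$.

It follows that $|\nu|$ has total mass $O(1)$. With $f(j)=j(j-1)/2+\alpha(m+1-j)$, we also get
\[
|\nu_j|x_j^\alpha\asymp\zeta^{f(j)}\quad(j\le m),
\qquad
\sum_{j>m}|\nu_j|x_j^\alpha\lesssim\zeta^{f(m+1)}.
\]
We have $f(j+1)-f(j)=j-\alpha$, and $\alpha$ is not an integer. So $f$ has a unique minimum on $\{1,\dots,m+1\}$, at $j^*=\lceil\alpha\rceil$. Fix $\zeta=\zeta(\alpha,\eta)$ so small that
\[
\sum_{j\ne j^*}|\nu_j|x_j^\alpha\le\eta\,|\nu_{j^*}|x_{j^*}^\alpha .
\]

The positive and negative parts of $\nu$ have equal mass. Normalize them to probability laws. Let $X^1$ have the law that charges $x_{j^*}$, and let $X^0$ have the other. These variables lie in $[0,L^2]$ and share their first $L$ moments. Moreover, $\E(X^0)^\alpha\le\eta\,\E(X^1)^\alpha$, and $\E(X^1)^\alpha$ is bounded below by a positive constant depending only on $\alpha$ and $\eta$. So $U^h=X^h/(50L)$ has the three moment properties.

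Let $\Delta_s=\E(U^1)^s-\E(U^0)^s$. Then $\Delta_s=0$ for $s\le L$, and $|\Delta_s|\le(L/50)^s$ for all $s$. Expanding $e^{-U}$ in the Poisson probabilities gives
\[
2\,d_{TV}(\Poi(U^0),\Poi(U^1))
\le\sum_{j,r\ge0}\frac{|\Delta_{j+r}|}{j!\,r!}
=\sum_{s>L}\frac{2^s|\Delta_s|}{s!}
\le\sum_{s>L}\Big(\frac e{25}\Big)^s\le e^{-2L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $T=(\Lambda/\delta)^{1/\alpha}$ and $\eta=2^{-\beta-3}$. We will choose $K\ge40$, and then $K'\ge12^{1/\alpha}K$, large in terms of $\alpha$. The implied constants in Steps 1--5 do not depend on $K$ or $K'$.

If $T\le K'Rt\delta^{-\gamma}$, the claim follows from part (a). So assume that $T>K'Rt\delta^{-\gamma}$. Since $\gamma\ge1/\alpha$ and $\gamma\ge2$, we then have
\begin{equation}\label{eq:large}
\Lambda\ge(K'Rt)^\alpha,\qquad \delta^2T\ge K'Rt.
\end{equation}

\emph{Step 1: the perturbed symbols.}
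Let $I=\{i:Kt<i\le k/2\}$. The terms of $\Lambda$ are nonincreasing and $\lfloor k/2\rfloor\ge k/3$. So the indices $i\le k/2$ contribute at least $\Lambda/3$. By Lemma~\ref{lem:weights}(c) and \eqref{eq:large}, the indices $i\le Kt$ contribute at most $\Lambda/12$. Therefore
\begin{equation}\label{eq:active}
\sum_{i\in I}w_i\ell_i^{-\alpha}\ge\Lambda/4.
\end{equation}

There is a distribution $b$ supported on $\{i>k/2\}$ with $F(b)\le2^\alpha$. If $\alpha<1$, take the point mass at $k$, for which $F(b)=1$. If $\alpha>1$, the set $\{i>k/2\}$ has $q$-mass $Q\ge1/2$. Take $b$ to be $q$ conditioned on this set, so that $F(b)=Q^{1-\alpha}$.

\emph{Step 2: two random distributions.}
For $h\in\{0,1\}$, let $U^h$ now denote a random vector with independent coordinates. For $i\in I$, its $i$-th coordinate is given by Lemma~\ref{lem:priors} with $L=\lceil\ell_i\rceil\le2\ell_i$. The other coordinates are zero. By \eqref{eq:active},
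\[
A:=\E F(U^1)\gtrsim\Lambda,\qquad \E F(U^0)\le\eta A.
\]
Define the real number $n_0>0$ by $n_0^\alpha F(b)=\eta A/\delta$. Then $n_0\gtrsim T$. Put
\[
\lambda^h=n_0b+U^h,\qquad p^h=\lambda^h/\|\lambda^h\|_1 .
\]
The supports of $b$ and $U^h$ are disjoint, so
\begin{equation}\label{eq:Fph}
F(p^h)=\frac{\eta A/\delta+F(U^h)}{\|\lambda^h\|_1^\alpha}.
\end{equation}
The mean $\mu=\E\|\lambda^h\|_1$ is at least $n_0$ and does not depend on $h$.

\emph{Step 3: concentration.}
Fix $c_2=c_2(\alpha)\in(0,1)$ such that $\alpha\log\frac{1+c_2\delta}{1-c_2\delta}\le\beta\delta$ for all $\delta\in(0,1/4)$. Call an outcome of $U^h$ \emph{good} if
\[
|F(U^h)-\E F(U^h)|\le\eta A
\qquad\text{and}\qquad
\big|\|\lambda^h\|_1-\mu\big|\le c_2\delta n_0 .
\]
The $i$-th term of $F(U^h)$ is at most $w_i(2\ell_i)^\alpha\lesssim w_iB_i$, and it vanishes for $i\le Kt$. By \eqref{eq:hoeffding} and Lemma~\ref{lem:weights}(c), the first condition fails with probability at most $2\exp(-\Omega(K^{1/4}t))$.

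Each coordinate of $U^h$ is at most $2\ell_k$. By \eqref{eq:hoeffding}, the second condition fails with probability at most $2\exp(-\Omega(\delta^2T^2/(k\ell_k^2)))$. Lemma~\ref{lem:weights}(d) gives $T\ge k/\ell_k$. It also gives $R\ge k^{\beta/\alpha}\gtrsim\ell_k^3$, since $\ell_k\le\ln(e+k)$. Together with \eqref{eq:large}, these imply
\[
\frac{\delta^2T^2}{k\ell_k^2}\ge\frac{K'Rt}{\ell_k^3}\gtrsim K't .
\]
For large $K$ and $K'$, each $U^h$ is therefore good with probability at least $1-4e^{-4t}$.

\emph{Step 4: separation.}
Take any good outcomes of $U^0$ and $U^1$. The numerator of \eqref{eq:Fph} for $h=1$, divided by the numerator for $h=0$, is at least
\[
\frac{\eta/\delta+1-\eta}{\eta/\delta+2\eta}
=1+\frac{\delta(1/\eta-3)}{1+2\delta}
\ge1+4\delta(2^\beta-1)\ge2^{4\beta\delta}.
\]
The last step is Bernoulli's inequality with exponent $4\delta<1$. By the choice of $c_2$, the two denominators differ by a factor of at most $2^{\beta\delta}$. Hence
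\[
\log F(p^1)-\log F(p^0)\ge3\beta\delta .
\]
This holds for all pairs of good outcomes. So there is a fixed interval of length $3\delta$ that separates the good values of $D_\alpha(p^0\|q)$ from the good values of $D_\alpha(p^1\|q)$.

\emph{Step 5: testing.}
Consider the problem of deciding $h$ from counts that, given $\lambda^h$, are independent with laws $\Poi(\lambda_i^h)$. The coordinates of $\lambda^h$ are independent, so under each hypothesis the counts are also unconditionally independent. Their laws under the two hypotheses agree for $i\notin I$. For $i\in I$, they are at total variation distance at most $e^{-2\ell_i}\le(t/i)^2\le1/2$.

Couple the counts optimally, one coordinate at a time. The two count vectors then coincide with probability at least
\[
\prod_{i\in I}\Big(1-\frac{t^2}{i^2}\Big)
\ge\exp\Big(-2t^2\sum_{i>Kt}i^{-2}\Big)
\ge e^{-4t/K}\ge e^{-t/10}.
\]
So the two error probabilities of any test add up to at least $e^{-t/10}$.

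Suppose that some estimator with $n\le n_0/2$ samples is $(\delta,\epsilon)$-accurate at every $p$. List the counted symbols, with multiplicity, in uniformly random order. Given $\lambda^h$ and the length of the list, its entries are independent samples from $p^h$. Given $\lambda^h$, the length is Poisson with mean at least $n_0$. It is therefore less than $n$ with probability at most $e^{-n_0/8}$. Since $n_0\gtrsim T\ge K't$, this is at most $e^{-4t}$ for large $K'$.

Run the estimator on the first $n$ entries, and compare its output with the midpoint of the interval from Step 4. Under each hypothesis, this test errs with probability at most $e^{-t}+5e^{-4t}$. Since $e^t\ge3$, the two errors add up to at most
\[
\Big(2+\frac{10}{27}\Big)e^{-t}<3^{9/10}e^{-t}\le e^{-t/10}.
\]
This is a contradiction. Hence $n^*>n_0/2\gtrsim T$.
\end{proof}

\end{document}
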